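\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}
\title{Large weights and the limits of integral representations for two-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function with an inexpensive integral representation can be approximated by a small two-layer network. We show that this principle has no polynomial converse, even for uniform Boolean or standard Gaussian inputs. An explicit polynomial in $d$ variables, with unit variance and bounded fourth moment, is computed exactly on $\{-1,1\}^d$ by a two-layer ReLU network with $d^2$ neurons. Under Gaussian inputs it is approximated arbitrarily well by $d^2$ sigmoid neurons. In both settings, every integral representation of every function within distance $1/2$ of it has cost $d^{\Omega(\sqrt{\log\log d})}$. Independent sampling of neurons, however it is optimized, therefore needs superpolynomial width, as does any two-layer network with polynomially bounded weights. The small networks are obtained from a constant term identity for the determinant, and their hidden weights are Taylor coefficients of rational functions.
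\end{abstract}

\section{Introduction}

Much of what is known about the approximation of high-dimensional functions by two-layer networks rests on one argument, used in this setting by \citet{barron}. The target is written as an integral of neurons, and $n$ neurons are sampled independently. The $L^2(\D)$ error is then at most $n^{-1/2}$ times the \emph{cost} of the representation, by which we mean the integral of the norms of its neurons. \citet{lee} constructs such representations explicitly for all polynomials, bounds their cost using Fischer norms, and asks which of the many possible representations should be preferred. This paper concerns a prior question: does even the best integral representation reflect the number of neurons that a function needs? A finite network is itself an integral representation, but its cost can be enormous if large neurons cancel. The issue is whether such cancellation can always be removed at a polynomial price.

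The same issue arises for lower bounds. Some depth separations, such as that of \citet{eldan}, allow the shallow network arbitrary weights, but many assume a bound on them \citep[see, e.g.,][]{daniely,safran,bortolotto}. \citet{vardi} ask whether large weights are ever needed for functions of moderate size. They show, under mild assumptions, that a ReLU network of polynomial width and depth $L$ can be replaced by one of polynomial width and polynomially bounded weights, provided the depth is increased to $3L+3$. For threshold circuits, \citet{goldmann} show that large weights add power at depth two. Their result concerns worst-case computation with a thresholded output, so the underlying sum may vary over exponentially many orders of magnitude. In $L^2(\D)$ approximation the sum itself must stay close to the target.

We show that cancellation cannot be removed at a polynomial price, even when $\D$ is uniform on $\{-1,1\}^d$ or standard Gaussian (Theorem~\ref{thm:main}). One polynomial serves for both distributions. It needs only $d^2$ neurons, which are ReLU neurons in the first case and smooth neurons in the second, yet its correlation with any single such neuron is $d^{-\Omega(\sqrt{\log\log d})}$. Hence no integral representation, change of measure or preliminary linear transformation comes within a polynomial of the true width. It also follows that some increase of depth in the theorem of \citet{vardi} is unavoidable, already for two-layer ReLU networks with uniform Boolean inputs.

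The polynomial is a normalized sum of $k\times k$ determinants, with $k$ a little below $\log d$. Antisymmetry forces the cost to be $k^{\Omega(k)}$ (Proposition~\ref{prop:correlation}). This half of the argument combines familiar ideas: the small spectral norm of the determinant \citep[see, e.g.,][]{derksen} and the correlation method of \citet{hajnal}. The main work is to construct a network with only $k^{o(k)}$ neurons. Published decompositions of the determinant into products or powers of linear forms include those of \citet{derksen}, of \citet{houston}, whose number of terms is $k^{(1-o(1))k}$, and of \citet{ju}. We need far fewer terms than this, and for ReLU networks we also need every linear form to take few values on the cube. Theorem~\ref{thm:det} and Corollary~\ref{cor:det} provide $2^{O(k\sqrt{\log k})}$ powers of linear forms with small integer coefficients. The idea is to reduce a general determinant to determinants of multivariate Hankel matrices, which have few free entries.

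\section{Networks, integral representations and the separation}

\subsection{Two-layer networks and their cost}

Let $\U$ be the uniform distribution on $\{-1,1\}^d$ and let $\gamma=N(0,I_d)$. Throughout, $\D$ is one of these, and $\norm{\cdot}_{\D}$ and $\ip{\cdot}{\cdot}_{\D}$ are the norm and inner product of $L^2(\D)$. We write $\lg=\log_2$. A two-layer network with activation $\psi$ and $n$ neurons is a function
\[
x\mapsto a+\sum_{i=1}^n u_i\,\psi\left(\ip{v_i}{x}+b_i\right),
\]
and the ReLU activation is $\varsigma(t)=\max\{t,0\}$.

Our lower bounds allow each neuron its own activation. Under $\gamma$, we call any square-integrable function of the form $\phi(x)=\psi(\ip{v}{x})$ an \emph{admissible neuron}. Under $\U$ every function has this form, so there we also require $\psi$ to be monotone. In both cases ReLU, sigmoid and threshold neurons with arbitrary weights are admissible, and adding a constant preserves admissibility.

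\begin{defn}[Integral representation and cost]
An integral representation of $g\in L^2(\D)$ is an identity
\[
g=a+\int_{\mathsf Z}\phi(\cdot;z)\,\nu({\rm d}z),
\]
where $a$ is a constant, $\nu$ is a measure and each $\phi(\cdot;z)$ is an admissible neuron. Its cost is $\int_{\mathsf Z}\norm{\phi(\cdot;z)}_{\D}\nu({\rm d}z)$, which we assume is finite.
\end{defn}

Given a probability measure $\pi\gg\nu$, the associated sampled network is
\begin{equation}\label{eq:sampled}
g_n=a+\frac1n\sum_{i=1}^n\frac{{\rm d}\nu}{{\rm d}\pi}(Z_i)\,\phi(\cdot;Z_i),\qquad Z_1,\ldots,Z_n\sim\pi\text{ independent}.
\end{equation}
For the best $\pi$, the mean squared error $\E\norm{g_n-g}_{\D}^2$ is at most the squared cost divided by $n$ \citep[Proposition~2]{lee}.

\subsection{The separation}

Define $\Lambda_d=d^{\sqrt{\lg\lg d}/20}$, which grows faster than any polynomial in $d$. The following theorem is proved in Section~\ref{sec:networks}.

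\begin{thm}\label{thm:main}
For every sufficiently large $d$ there is a homogeneous, multilinear polynomial $f$ on $\R^d$, of degree at most $\lg d$, with the following properties. Under both $\U$ and $\gamma$ it satisfies $\E f=0$, $\E f^2=1$ and $\E f^4\leq4$. Moreover:
\begin{enumerate}
\item There is a two-layer ReLU network with at most $d^2$ neurons that equals $f$ on $\{-1,1\}^d$. Its hidden weights and biases are integers of absolute value at most $d$.
\item Let $\psi$ be measurable, bounded in absolute value by a polynomial, and smooth but not a polynomial on some open interval. For every $\varepsilon>0$ there is a two-layer network $g$ with activation $\psi$ and at most $d^2$ neurons such that $\norm{f-g}_\gamma\leq\varepsilon$.
\item For $\D\in\{\U,\gamma\}$, every admissible neuron satisfies
\[
\left|\ip{f}{\phi}_{\D}\right|\leq\Lambda_d^{-1}\norm{\phi}_{\D}.
\]
If $\norm{f-g}_{\D}\leq1/2$, then every integral representation of $g$ has cost at least $\Lambda_d/2$.
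\end{enumerate}
\end{thm}

Part 2 covers, e.g., the sigmoid, tanh, softplus and GELU activations. Part 3 rules out both sampled networks and networks with bounded weights.

\begin{cor}
Let $f$ be as in Theorem~\ref{thm:main} and let $\D\in\{\U,\gamma\}$.
\begin{enumerate}
\item If a sampled network \eqref{eq:sampled} satisfies $\E\norm{g_n-f}_{\D}^2\leq1/4$, then $n\geq\Lambda_d^2-9$.
\item Let $|\psi(t)|\leq1+|t|$, with $\psi$ monotone if $\D=\U$. Suppose a network with activation $\psi$, $n$ neurons and all parameters bounded by $B\geq1$ is within distance $1/2$ of $f$ in $L^2(\D)$. Then $nB^2\geq\Lambda_d/(6\sqrt d)$.
\end{enumerate}
\end{cor}

\begin{proof}
For part 1, we have $\E\norm{g_n-f}_{\D}^2=\norm{g-f}_{\D}^2+\E\norm{g_n-g}_{\D}^2$, so both terms are at most $1/4$. Let $\Pi$ be the orthogonal projection that subtracts from a function its mean under $\D$. Then $\Pi g=\int\Pi\phi(\cdot;z)\nu({\rm d}z)$ is an integral representation, and $\norm{\Pi g-f}_{\D}\leq1/2$. By independence, Jensen's inequality and Theorem~\ref{thm:main},
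\[
\frac14\geq\E\norm{\Pi g_n-\Pi g}_{\D}^2
\geq\frac1n\left\{\left[\int\norm{\Pi\phi(\cdot;z)}_{\D}\nu({\rm d}z)\right]^2-\norm{\Pi g}_{\D}^2\right\}
\geq\frac{\Lambda_d^2-9}{4n}.
\]
For part 2, each neuron has norm at most $B(1+B\sqrt d+B)\leq3B^2\sqrt d$. The network is therefore an integral representation of cost at most $3nB^2\sqrt d$.
\end{proof}

\begin{rem}[Bounded targets]
The separation is not caused by the tails of $f$. Let $0<\varepsilon\leq1/4$, and let $\bar f$ be $f$ clipped to $[-1/\varepsilon,1/\varepsilon]$. Then $|f-\bar f|\leq\varepsilon f^2/4$, so $\norm{f-\bar f}_{\D}\leq\varepsilon/2$.

Under $\gamma$ the target can also be made Lipschitz. Let $k$ be the degree of $f$, let $\rho=1-\varepsilon/(2k)$, and write $S_\rho g(x)=\E g(\rho x+\sqrt{1-\rho^2}Z)$ with $Z\sim\gamma$. The operator $S_\rho$ is a contraction and $S_\rho f=\rho^kf$, so $\norm{f-S_\rho\bar f}_\gamma\leq\varepsilon$. The Lipschitz constant of $S_\rho\bar f$ is at most $\varepsilon^{-1}(1-\rho^2)^{-1/2}\leq\varepsilon^{-3/2}\sqrt{2\lg d}$. These bounded targets are within $2\varepsilon$ of networks with $d^2$ neurons, while any function within $1/4$ of them has cost at least $\Lambda_d/2$.
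\end{rem}

\section{A short representation of the determinant}

\subsection{The representation}

This section is devoted to Theorem~\ref{thm:det}, which writes the determinant as a combination of powers of explicit linear forms. Their coefficients come from polynomials in auxiliary variables $y=(y_1,\ldots,y_\ell)$, for which we use multi-index notation. For a polynomial or a matrix, $\norm{\cdot}_1$ is the sum of the absolute values of its coefficients or entries. For matrices, $\ip{V}{X}={\rm tr}(V^TX)$.

Fix $k\geq2$ and a \emph{lower set} $A=\{a_1,\ldots,a_k\}\subset\mathbb N_0^\ell$, meaning that $\beta\in A$ whenever $\beta\in\mathbb N_0^\ell$ and $\beta\leq\alpha\in A$ coordinatewise. Let $h=\max_i|a_i|$, so that $1\leq h<k$. Write $\mathcal P_A$ for the span of $y^{a_1},\ldots,y^{a_k}$, and $[F]\in\R^k$ for the coefficient vector of $F\in\mathcal P_A$. The space $\mathcal P_{A+A}$ is defined in the same way from the sumset $A+A$. We need four objects.

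\begin{enumerate}
\item For a polynomial $F$, its Taylor polynomial at the point $a_i$ is
\[
T_iF=\sum_{\alpha\in A}\frac{\partial^\alpha F(a_i)}{\alpha!}(y-a_i)^\alpha .
\]
Since $A$ is a lower set, $T_i$ maps into $\mathcal P_A$ and is the identity on $\mathcal P_A$.

\item For $p\in\R^k$, Newton's interpolation formula defines
\begin{equation}\label{eq:newton}
P_p(y)=\sum_{\alpha\in A}\binom y\alpha\sum_{j:\,a_j\leq\alpha}(-1)^{|\alpha-a_j|}\binom{\alpha}{a_j}p_j .
\end{equation}
This polynomial lies in $\mathcal P_A$, is linear in $p$, and satisfies $P_p(a_i)=p_i$ by binomial inversion.

\item For $p_i\neq0$, let
\[
Q_{i,p}=\sum_{s=0}^h\left(1-P_p/p_i\right)^s,
\]
which agrees with $p_i/P_p$ to order $h$ at $a_i$.

\item Let $\mathcal F$ be the set of polynomials in $\mathcal P_{A+A}$ whose coefficients are non-negative integers summing to $k$.
\end{enumerate}

\begin{thm}\label{thm:det}
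Let $\Gamma=((h+1)!)^{2h}$. For $p\in\{1,\ldots,h+1\}^k$, $\epsilon\in\{-1,1\}^k$ and $F\in\mathcal F$, let $V_{p,\epsilon,F}$ be the $k\times k$ matrix whose $i$th column is $\Gamma\epsilon_i[T_i(FQ_{i,p})]$. There are real numbers $c_{p,\epsilon,F}$ such that
\begin{equation}\label{eq:det}
\det X=\sum_{p,\epsilon,F}c_{p,\epsilon,F}\ip{V_{p,\epsilon,F}}{X}^k,\qquad X\in\R^{k\times k}.
\end{equation}
The number of terms is $(2h+2)^k\binom{|A+A|+k-1}{k}$. Each $V_{p,\epsilon,F}$ has integer entries, and $\norm{V_{p,\epsilon,F}}_1\leq\exp(Ch^2\log k)$ for an absolute constant $C$.
\end{thm}

\begin{proof}
For $k\times k$ matrices $B_1,\ldots,B_k$, the mixed discriminant $D(B_1,\ldots,B_k)$ is the coefficient of $t_1\cdots t_k$ in $\det(\sum_it_iB_i)$. It is linear in each argument. The only monomial of degree $k$ that is odd in every $t_i$ is $t_1\cdots t_k$, so
\begin{equation}\label{eq:polar}
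D(B_1,\ldots,B_k)=2^{-k}\sum_{\epsilon\in\{-1,1\}^k}\epsilon_1\cdots\epsilon_k\det\Big(\sum_i\epsilon_iB_i\Big).
\end{equation}

Let $e_1,\ldots,e_k$ be the standard basis of $\R^k$. For a linear functional $u$ on $\mathcal P_{A+A}$, define the $k\times k$ matrix $H(u)$ by
\[
H(u)_{rj}=u\left(y^{a_r}P_{e_j}\right).
\]
Up to a fixed change of basis, this is a multivariate Hankel matrix. Let $x_1,\ldots,x_k$ be the columns of $X$, and set
\begin{equation}\label{eq:B}
u_{i,p}(F)=\ip{x_i}{[T_i(FQ_{i,p})]},\qquad B_i(p)=H(u_{i,p}).
\end{equation}
By Lemma~\ref{lem:division}, the entries of $B_i(p)$ are polynomials of degree at most $h$ in the ratios $p_j/p_i$, and $B_i(p)p=p_ix_i$. Lemma~\ref{lem:ct} then shows that $\det X$ is the constant term of the Laurent polynomial
\[
G(p)=D(B_1(p),\ldots,B_k(p)).
\]

This constant term can be extracted with few evaluations. The function $\tilde G(p)=(p_1\cdots p_k)^hG(p)$ is a homogeneous polynomial of degree $kh$. Each of its monomials other than $(p_1\cdots p_k)^h$ has degree less than $h$ in some variable, and is annihilated by the $h$th finite difference in that variable. Taking the $h$th difference in every variable gives
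\begin{equation}\label{eq:grid}
\det X=\sum_{p\in\{1,\ldots,h+1\}^k}\left\{\prod_{i=1}^k\frac{(-1)^{h+1-p_i}\,p_i^h}{(p_i-1)!\,(h+1-p_i)!}\right\}G(p).
\end{equation}

Next, $\det H(u)$ is a homogeneous polynomial of degree $k$ in the $|A+A|$ numbers $u(y^\beta)$, $\beta\in A+A$. By Lemma~\ref{lem:powers} there are constants $c_F$ such that
\begin{equation}\label{eq:hankel}
\det H(u)=\sum_{F\in\mathcal F}c_F\,u(F)^k
\end{equation}
for all $u$. Substitute \eqref{eq:polar} into \eqref{eq:grid}, and apply \eqref{eq:hankel} with $u=\sum_i\epsilon_iu_{i,p}$. For this $u$ we have $u(F)=\Gamma^{-1}\ip{V_{p,\epsilon,F}}{X}$, and none of the coefficients depends on $X$. This proves \eqref{eq:det}, and the number of terms is as stated. The claims about the entries are Lemma~\ref{lem:size}.
\end{proof}

The set $A$ must now be chosen to make both $h$ and $|A+A|/k$ small. An interval has $|A+A|<2k$ but $h=k-1$. At the other extreme, $h=1$ forces $|A+A|\geq k^2/2$. Both choices give $k^{(1+o(1))k}$ terms. A box of intermediate dimension does much better, by the same balance between dimension and side length as in the construction of \citet{behrend}.

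\begin{cor}\label{cor:det}
As $k\to\infty$, one can write $\det X=\sum_{j=1}^Rc_j\ip{V_j}{X}^k$, where
\[
R\leq2^{(2+o(1))k\sqrt{\lg k}}
\]
and the $V_j$ are integer matrices with $\norm{V_j}_1\leq\exp(k^{o(1)})$.
\end{cor}

\begin{proof}
Let $m=\lceil2^{\sqrt{\lg k}}\rceil$ and $\ell=\lceil\sqrt{\lg k}\rceil$, so that $m^\ell\geq k$. Let $A\subset\mathbb N_0^\ell$ consist of the base $m$ digit vectors of $0,\ldots,k-1$. Lowering a digit lowers the number, so $A$ is a lower set, and $h+1\leq\ell m=k^{o(1)}$.

If $m^s\leq k-1<m^{s+1}$, then $A$ lies in a box with $m^s\lceil k/m^s\rceil\leq2k$ points. Hence $|A+A|\leq2^{\ell+1}k$. Using $\binom nk\leq(en/k)^k$, the number of terms in Theorem~\ref{thm:det} is at most
\[
\left\{2\ell m\cdot e\,(2^{\ell+1}+1)\right\}^k=2^{(2+o(1))k\sqrt{\lg k}}.\qedhere
\]
\end{proof}

\subsection{A constant term identity}

If $B_i=x_ie_i^T$, then $D(B_1,\ldots,B_k)=\det X$. The next lemma says that the constant term depends only on the action of each $B_i$ on the single vector $p$. This leaves enough freedom to choose all the $B_i$ from a small space of matrices. The statement can be viewed as a vector-valued relative of the transformation law for multivariate residues \citep[Chapter~5]{griffiths}, but the proof is elementary.

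\begin{lem}\label{lem:ct}
Let $X\in\R^{k\times k}$ have columns $x_1,\ldots,x_k$. For each $i$, let $B_i(p)$ be a $k\times k$ matrix whose entries are polynomials in the ratios $p_j/p_i$, $j\neq i$, and assume that $B_i(p)p=p_ix_i$. Then the constant term of the Laurent polynomial $D(B_1(p),\ldots,B_k(p))$ is $\det X$.
\end{lem}

\begin{proof}
Let $C_i(p)=B_i(p)-x_ie_i^T$, so that $C_i(p)p=0$. By multilinearity, $D(B_1,\ldots,B_k)=\sum_{S\subseteq\{1,\ldots,k\}}D_S$, where $D_S(p)$ is the coefficient of $t_1\cdots t_k$ in the determinant of
\[
M_S(t,p)=\sum_{i\in S}t_iC_i(p)+\sum_{i\notin S}t_ix_ie_i^T.
\]
We have $D_\emptyset=\det X$.

Now let $S\neq\emptyset$. Only the variables $p_i$ with $i\in S$ can occur with negative exponents in $M_S$. We may therefore set $p_j=0$ for every $j\notin S$, and doing so does not change the constant term of $D_S$. After this substitution, $p$ is a nonzero vector with $C_i(p)p=0$ for $i\in S$ and $e_i^Tp=0$ for $i\notin S$. Thus $M_S(t,p)p=0$, and $\det M_S(t,p)=0$ for all $t$. The constant term of $D_S$ is therefore zero.
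\end{proof}

\subsection{Division by a polynomial}

The matrix $H(u)$ acts on $p$ through multiplication by $P_p$. This multiplication can be undone near any point at which $P_p$ does not vanish.

\begin{lem}\label{lem:division}
The entries of the matrix $B_i(p)$ in \eqref{eq:B} are polynomials of degree at most $h$ in the ratios $p_j/p_i$, $j\neq i$, and $B_i(p)p=p_ix_i$.
\end{lem}

\begin{proof}
The polynomial $E=1-P_p/p_i$ is an affine function of these ratios, which gives the first claim. Summing the geometric series gives $P_pQ_{i,p}=p_i(1-E^{h+1})$. Since $E(a_i)=0$, and $T_i$ involves only derivatives of order at most $h$ at $a_i$, the operator $T_i$ annihilates every multiple of $E^{h+1}$. Hence
\[
(B_i(p)p)_r=u_{i,p}(y^{a_r}P_p)=p_i\ip{x_i}{[T_iy^{a_r}]}=p_i\ip{x_i}{e_r}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:size}
The matrices $V_{p,\epsilon,F}$ have integer entries and satisfy $\norm{V_{p,\epsilon,F}}_1\leq\exp(Ch^2\log k)$.
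\end{lem}

\begin{proof}
For $\alpha\in A$, the polynomial $h!\binom y\alpha$ has integer coefficients because $\alpha!$ divides $h!$, and $\norm{\binom y\alpha}_1=1$. The inner sums in \eqref{eq:newton} are integers of absolute value at most $2^h(h+1)$. Therefore $h!P_p$ has integer coefficients, and $\norm{P_p}_1\leq k2^h(h+1)$. Since $p_i$ divides $(h+1)!$, the polynomial $\Gamma Q_{i,p}$ has integer coefficients. As $\norm{\cdot}_1$ is submultiplicative,
\[
\norm{FQ_{i,p}}_1\leq k(h+1)\left\{1+k2^h(h+1)\right\}^h,\qquad\deg(FQ_{i,p})\leq2h+h^2.
\]
Finally,
\[
T_iy^\beta=\sum_{\alpha\in A,\ \alpha\leq\beta}\binom\beta\alpha a_i^{\beta-\alpha}(y-a_i)^\alpha
\]
has integer coefficients. Its norm is at most $(2h+1)^{|\beta|}$, because the coordinates of $a_i$ lie in $\{0,\ldots,h\}$. Thus $V_{p,\epsilon,F}$ is an integer matrix with
\[
\norm{V_{p,\epsilon,F}}_1\leq k\,\Gamma\,(2h+1)^{2h+h^2}\max_i\norm{FQ_{i,p}}_1 .
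\]
Since $1\leq h<k$, every factor is $\exp(O(h^2\log k))$.
\end{proof}

The last ingredient is Biermann's classical theorem \citep[see][]{reznick}. A dimension count of this kind was applied to ordinary Hankel determinants by \citet{pratt}.

\begin{lem}\label{lem:powers}
The polynomials $z\mapsto\ip{\beta}{z}^k$, with $\beta\in\mathbb N_0^w$ and $|\beta|=k$, form a basis of the homogeneous polynomials of degree $k$ on $\R^w$.
\end{lem}

\begin{proof}
Their number equals the dimension, so it suffices to prove linear independence. In the Fischer inner product the monomials are orthogonal and $z^\alpha$ has squared norm $\alpha!$. The inner product of $\ip{\beta'}{\cdot}^k$ with a homogeneous polynomial $q$ of degree $k$ is then $k!\,q(\beta')$. Take
\[
q_\beta(z)=\prod_{r=1}^w\prod_{s=0}^{\beta_r-1}\Big(kz_r-s\sum_jz_j\Big).
\]
We have $q_\beta(\beta)\neq0$. If $\beta'\neq\beta$ and $|\beta'|=k$, then $\beta'_r<\beta_r$ for some $r$, so $q_\beta(\beta')=0$. The two families are therefore biorthogonal.
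\end{proof}

\begin{example}
Let $k=2$, $A=\{0,1\}$ and $z=p_2/p_1$. Writing $u_j=u(y^j)$, we have $\det H(u)=u_0u_2-u_1^2$. Take $x_1=(a,b)^T$ and $x_2=(c,e)^T$, and let $s=e-c$. The functionals $u_{1,p}$ and $u_{2,p}$ have moments
\[
(a+b-zb,\ b,\ 0)\qquad\text{and}\qquad(c-s+s/z,\ c+s/z,\ e+s/z).
\]
Hence $G=(a+b-zb)(e+s/z)-2b(c+s/z)$. Its constant term is $(a+b)e-bs-2bc=ae-bc$, as Lemma~\ref{lem:ct} asserts.
\end{example}

\section{Quantitative lower bounds}

Let $k\geq2$, $M\geq1$ and $Mk^2\leq d$. Arrange the first $Mk^2$ coordinates of $x\in\R^d$ into $k\times k$ matrices $X^{(1)},\ldots,X^{(M)}$, and define
\begin{equation}\label{eq:f}
f(x)=\frac1{\sqrt{M\,k!}}\sum_{r=1}^M\det X^{(r)} .
\end{equation}
We show that $f$ is almost orthogonal to every admissible neuron, whatever its weights.

\begin{prop}\label{prop:correlation}
Let $f$ be as in \eqref{eq:f}.
\begin{enumerate}
\item Every neuron admissible under $\gamma$ satisfies $|\ip f\phi_\gamma|\leq k^{-k/2}\norm\phi_\gamma$.
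\item If $M\geq(k+1)(k+2)/2$, then every neuron admissible under $\U$ satisfies $|\ip f\phi_{\U}|\leq Cd\,(k!)^{-1/6}\norm\phi_{\U}$, where $C$ is an absolute constant.
\end{enumerate}
\end{prop}

\begin{proof}
For part 1, write $\phi(x)=\psi(\ip vx)$ with $\norm v=1$, and let $Z\sim\gamma$. Since $f$ is multilinear and homogeneous,
\[
\E\left[f(Z)e^{s\ip vZ-s^2/2}\right]=\E f(Z+sv)=s^kf(v).
\]
Comparing with the generating function of the Hermite polynomials ${\rm He}_j$ gives $\E[f(Z)\mid\ip vZ]=f(v)\,{\rm He}_k(\ip vZ)$. By Cauchy--Schwarz,
\[
|\ip f\phi_\gamma|\leq\sqrt{k!}\,|f(v)|\,\norm\phi_\gamma .
\]
Let $v^{(r)}$ be the blocks of $v$, with their Euclidean norms. Hadamard's inequality and the arithmetic-geometric mean inequality give $|\det v^{(r)}|\leq k^{-k/2}\norm{v^{(r)}}^k$. Since $\sum_r\norm{v^{(r)}}^k\leq1$, part 1 follows.

For part 2 we pass from plane waves to halfspaces, and then to monotone neurons. Each determinant is antisymmetric in its columns and has norm $\sqrt{k!}$. By Lemma~\ref{lem:antisym} and independence of the coordinates,
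\begin{equation}\label{eq:wave}
\left|\E_{\U}\left[f(x)e^{{\rm i}\ip\omega x}\right]\right|\leq\sqrt{M/k!},\qquad\omega\in\R^d .
\end{equation}

Every halfspace of $\{-1,1\}^d$ can be written as $J=\{x:\ip vx\geq s\}$, where $v$ is an integer vector with $\norm v_1\leq K$ and $\log K=O(d\log d)$ \citep{muroga}. Regard $\ip vx$ as an element of the cyclic group $\{-K,\ldots,K\}$. The $j$th Fourier coefficient of the indicator of an interval in this group has modulus at most $1/(2|j|)$ for $0<|j|\leq K$. Thus ${\bf 1}_J$ is a combination of plane waves whose coefficients have total modulus at most $2+\log K$. By \eqref{eq:wave},
\[
|\ip f{{\bf 1}_J}_{\U}|\leq\theta,\qquad\theta=C'd^{3/2}\log d\,/\sqrt{k!},
\]
for an absolute constant $C'$. H\"older's inequality and Lemma~\ref{lem:moments} give the second bound $|\ip f{{\bf 1}_J}_{\U}|\leq\sqrt2\,\U(J)^{3/4}$.

Now let $\phi$ be admissible with $\norm\phi_{\U}=1$. For $t>0$, the sets $\{\phi>t\}$ and $\{\phi<-t\}$ are halfspaces of probability at most $t^{-2}$, and
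\[
\phi=\int_0^\infty\left({\bf 1}_{\phi>t}-{\bf 1}_{\phi<-t}\right){\rm d}t .
\]
Therefore
\[
|\ip f\phi_{\U}|\leq2\int_0^\infty\min\left\{\theta,\sqrt2\,t^{-3/2}\right\}{\rm d}t=6(2\theta)^{1/3}\leq Cd\,(k!)^{-1/6}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:antisym}
Let $x_1,\ldots,x_k$ be independent and identically distributed, and let $\Psi(x_1,\ldots,x_k)$ be antisymmetric and square-integrable. For complex-valued functions $\chi_1,\ldots,\chi_k$ of modulus one,
\[
\Big|\E\Big[\Psi\prod_j\chi_j(x_j)\Big]\Big|\leq\left(\E|\Psi|^2/k!\right)^{1/2}.
\]
\end{lem}

\begin{proof}
By antisymmetry, the product can be replaced by $\det(\chi_i(x_j))/k!$ without changing the expectation. The mean squared modulus of this function is $1/k!$ times the Gram determinant of the $\chi_i$. The Gram determinant is at most $1$ by Hadamard's inequality, and Cauchy--Schwarz completes the proof.
\end{proof}

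\begin{lem}\label{lem:moments}
Under both $\U$ and $\gamma$, the polynomial \eqref{eq:f} has $\E f=0$ and $\E f^2=1$. If $M\geq(k+1)(k+2)/2$, then $\E f^4\leq4$.
\end{lem}

\begin{proof}
Multilinear monomials are orthonormal under both distributions, which gives the first claim. For a Gaussian matrix, $(\det X)^2$ is distributed as a product of independent $\chi^2$ variables with $1,\ldots,k$ degrees of freedom. Hence
\[
\E(\det X)^4=\prod_{j=1}^kj(j+2)=(k!)^2(k+1)(k+2)/2 .
\]
The determinant is affine in each entry $\xi$, and $\E(a+b\xi)^4=a^4+6a^2b^2+b^4\E\xi^4$ for both distributions of $\xi$. Replacing Gaussian entries by signs one at a time therefore cannot increase the fourth moment. By independence of the blocks, $\E f^4\leq3+(k+1)(k+2)/(2M)$.
\end{proof}

\begin{rem}
Take $M=1$, $d=k^2$ and $\D=\gamma$. Then $f$ has Fischer norm $1$, and the sharpened ReLU representation of \citet[Section~5]{lee} has cost at most $\sqrt{2k}\,\{2e(k+1)\}^{k/2}$. By Proposition~\ref{prop:correlation}, no representation of $f$ has cost below $k^{k/2}$. For the determinant, that construction is thus optimal among all integral representations up to a factor $e^{O(k)}$. The gap between $k^{(1+o(1))k}$ sampled neurons and the $k^{o(k)}$ terms of Corollary~\ref{cor:det} is due to sampling itself.
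\end{rem}

\section{Construction of the networks}\label{sec:networks}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ be given by \eqref{eq:f}, with
\[
k=\left\lfloor\frac{\lg d}{3\sqrt{\lg\lg d}}\right\rfloor,\qquad M=\lfloor d/k^2\rfloor .
\]
For large $d$ we have $M\geq(k+1)(k+2)/2$, so the moment claims follow from Lemma~\ref{lem:moments}. Applying Corollary~\ref{cor:det} to each block gives
\begin{equation}\label{eq:powers}
f(x)=\sum_{j=1}^Nc_j\ip{v_j}{x}^k,\qquad N\leq M\,2^{(2+o(1))k\sqrt{\lg k}}\leq d^{5/3+o(1)} .
\end{equation}
The $v_j$ are integer vectors, and $K=\max_j\norm{v_j}_1\leq\exp(k^{o(1)})=d^{o(1)}$.

\emph{Part 1.} On $\{-1,1\}^d$, each $\ip{v_j}{x}$ is an integer in $[-K,K]$. Piecewise linear interpolation gives coefficients $u_s$ such that
\[
t^k=(-K)^k+\sum_{s=-K}^{K-1}u_s\,\varsigma(t-s),\qquad t\in\{-K,\ldots,K\}.
\]
Substituting into \eqref{eq:powers} gives a ReLU network that equals $f$ on the cube. For large $d$ it has $2KN\leq d^2$ neurons, and its hidden weights and biases are integers bounded by $K\leq d$.

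\emph{Part 2.} We use the finite difference argument of \citet{leshno}. Since $\psi$ is not a polynomial on the given interval, there are $b$ and $\eta>0$ such that $\psi$ is smooth on $[b-\eta,b+\eta]$ and $\psi^{(k)}(b)\neq0$. For $0<\delta\leq1$, let
\[
q_\delta(t)=\frac1{\delta^k\psi^{(k)}(b)}\sum_{s=0}^k(-1)^{k-s}\binom ks\psi(b+s\delta t).
\]
If $k\delta|t|\leq\eta$, then $q_\delta(t)=t^k\psi^{(k)}(\xi)/\psi^{(k)}(b)$ for some $\xi$ within $k\delta|t|$ of $b$. Otherwise, $\delta^{-k}\leq(k|t|/\eta)^k$. Hence $q_\delta(t)\to t^k$ pointwise as $\delta\to0$, and $|q_\delta|$ is bounded by a polynomial that does not depend on $\delta$. By dominated convergence, $\sum_jc_jq_\delta(\ip{v_j}{\cdot})\to f$ in $L^2(\gamma)$. These networks have $(k+1)N\leq d^2$ neurons for large $d$.

\emph{Part 3.} By Stirling's formula, $k!=d^{(1/3+o(1))\sqrt{\lg\lg d}}$. Both factors in Proposition~\ref{prop:correlation} are therefore at most $d^{-(1/18-o(1))\sqrt{\lg\lg d}}$, which is below $\Lambda_d^{-1}$ for large $d$. Finally, suppose $g=a+\int\phi(\cdot;z)\nu({\rm d}z)$ and $\norm{f-g}_{\D}\leq1/2$. Since $\E f=0$ and $\E f^2=1$,
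\[
\frac12\leq\ip fg_{\D}=\int\ip f{\phi(\cdot;z)}_{\D}\,\nu({\rm d}z)\leq\Lambda_d^{-1}\int\norm{\phi(\cdot;z)}_{\D}\,\nu({\rm d}z).\qedhere
\]
\end{proof}

\begin{rem}[Classification]
With the same $k$, consider the function ${\rm sign}(\det X^{(1)})$ on $\{-1,1\}^d$, where ${\rm sign}(0)=0$. Using step functions in place of $\varsigma$ in part 1 shows that it is the sign of a linear combination of at most $d$ threshold gates with small integer weights. It is also antisymmetric in the columns of $X^{(1)}$. Lemma~\ref{lem:antisym} and the halfspace argument in Proposition~\ref{prop:correlation} show that its correlation with every threshold gate, under the uniform distribution, is $O(d\log d/\sqrt{k!})=d^{-\Omega(\sqrt{\log\log d})}$.
\end{rem}

\section{Discussion}

Width and cost are different measures of the difficulty of a function, and they are not polynomially related even for the simplest input distributions. A superpolynomial lower bound for networks with bounded weights, or for the Barron cost, therefore does not by itself imply a superpolynomial lower bound on width. In the ReLU example the hidden weights are small integers, and all of the gain comes from cancellation between large output weights. A training method that keeps every weight polynomially bounded cannot find such a network, or any other two-layer network of polynomial width that performs comparably.

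The result has limits. The exponent $\sqrt{\log\log d}$ grows very slowly, so the theorem is an asymptotic statement, and we make no claim that this exponent is optimal. A version of Corollary~\ref{cor:det} with $2^{O(k)}$ terms would improve it to $\log\log d$. We have also not proved a separation for ReLU networks under Gaussian inputs. There the linear forms take a continuum of values, and the large output weights would amplify any error made in interpolating $t^k$.

Finally, the sum \eqref{eq:det} can be read as an exact cubature rule that replaces a Monte Carlo average with a severe sign problem. It would be interesting to know which other targets admit such rules, and whether a useful theory of approximation can be based on choosing neurons jointly instead of independently.

\end{document}
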